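# Covering Up Deaths in Simplicial Models: An Exchange Rate between Rounds and Crashes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A morphism of impure simplicial models may bring dead agents back to life and invent their inputs. We ask how many deaths can be concealed in this way. Let $\mathcal P(t,r)$ be the model of $r$ synchronous rounds among $n$ agents, at most $t$ of which crash. For $n\ge 5t^4$, there is a morphism $\mathcal P(t,r)\to\mathcal P(s,1)$ exactly when $\lfloor t/r\rfloor\le s$. For a general target $\mathcal P(s,q)$, put $k=\lfloor s/q\rfloor+1$. Then $\lfloor t/k\rfloor+O(q\log n)$ rounds always suffice, $\lfloor t/k\rfloor+4q+4$ suffice if $n>t^2$, and $\lfloor t/k\rfloor$ do not suffice if $n\ge k(2t+1)$. A gap theorem follows. In the limit of many agents, a solvable problem whose specification mentions only the surviving agents has deterministic round complexity either $o(t)$ or $t/k+O(1)$ for an integer $k$. This fails for specifications that may mention the inputs of the dead.

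## 1 Introduction

Much of the theory of fault-tolerant computing compares models: one system is shown to simulate another, and algorithms and lower bounds travel along the simulation. In the topological approach [11], a simulation is a simplicial map between protocol complexes. When these complexes are read as models of epistemic logic, it is also a morphism of models.

**Morphisms that revive agents.** Goubault, Ledent and Rajsbaum [10] interpret the logic $\mathbf{KB4}_n$ on impure simplicial complexes, where different worlds have different sets of living agents. Their morphisms have two unusual features. A world may be sent into a world in which more agents are alive, and only the atomic propositions of the living have to be preserved. The survivors may therefore pretend that a dead agent is alive, and even make up its input, as long as their stories are consistent.

**Covering up deaths.** The running example of [10] is the synchronous crash model $\mathcal P(t,r)$, with $r$ rounds and at most $t$ deaths. It is natural to ask how these models compare with each other:

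> When is there a morphism $\mathcal P(t,r)\to\mathcal P(s,q)$?

We call such a morphism a *cover-up*. After $r$ rounds with up to $t$ deaths, the survivors jointly describe an execution of $q$ rounds with at most $s$ deaths, in which they are all alive and have their true inputs. By composition, a cover-up turns every $q$-round algorithm tolerating $s$ crashes into an $r$-round algorithm tolerating $t$ crashes.

**Contributions.** Section 3 determines the rate at which rounds buy deaths.

- For $q=1$ and $n\ge5t^4$, the least possible $r$ is exactly $\lfloor t/(s+1)\rfloor+1$ (Theorem 11). Thus in $r$ rounds the survivors can agree on all but $\lfloor t/r\rfloor$ entries of a vector containing their inputs, and each of them knows which entries it may trust.
- In general, let $k=\lfloor s/q\rfloor+1$. The least $r$ is at most $\lfloor t/k\rfloor+O(q\log n)$ for every $n$, and at most $\lfloor t/k\rfloor+4q+4$ for $n>t^2$. It exceeds $\lfloor t/k\rfloor$ for $n\ge k(2t+1)$ (Theorem 15).

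The rate $k$ is always an integer, and Section 4 draws the consequence. Consider any solvable problem specified by simplicial models, that is, by the inputs and outputs of the survivors. In the limit of many agents, its round complexity is either $o(t)$ or $t/k+O(1)$ for some integer $k$ (Theorem 17). The slopes $1,\frac12,\frac13,\dots$ of set agreement are the only positive ones, even for tasks that treat every agent differently. If a specification may refer to the inputs of the dead, the slope $\frac23$ occurs (Proposition 18).

Finally, we show that the knowledge gain method of [10] cannot prove our lower bound. For $s\ge1$ and $n>2t^2+t$, there is no guarded positive obstruction to a cover-up $\mathcal P(t,r)\to\mathcal P(s,1)$ once $r\ge2$ (Theorem 19).

**Related work.** The case $s=0$ is a form of interactive consistency, and its complexity $t+1$ is classical (see [6]). Chaudhuri, Herlihy, Lynch and Tuttle [3] proved that $k$-set agreement takes $\lfloor t/k\rfloor+1$ rounds when $n>t+k$. Set agreement on input vectors bounds the number of vectors, but not the number of entries in which they differ, so it does not by itself give a cover-up. Their lower bound does not transfer directly either, because it forbids invented values. Ours uses the connectivity theorem of Herlihy, Rajsbaum and Tuttle [12], together with a division into $k$ groups that also appears in an algorithm of Mendes and Herlihy [14].

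Neiger and Toueg [16] translate between types of failure, keeping their number fixed. Gafni [8] simulates synchronous rounds in an asynchronous system with fewer failures, which transfers lower bounds. Our simulations increase the number of failures tolerated. The principle that one crash should block only one simulated agent comes from the BG simulation [2]. In shared memory, set agreement is known to yield progress in one of several consensus instances or state machines [1, 9], and to classify tasks by their weakest failure detectors [4]. We know of no earlier determination of the rate above, and of no earlier gap theorem of this kind for general tasks.

On the logical side, Nakai, Muramatsu and Nishimura [15] give an obstruction to one-round consensus on impure models. Hoshino [13] uses simulation relations to exclude obstructions in the wait-free setting, and Theorem 19 follows that method.

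## 2 Background on simplicial models and synchronous crashes

**Models and morphisms.** Fix the agents $A=\{1,\dots,n\}$ and a finite set $V$ of values containing $0$ and $1$.

**Definition 1.** A *model* is a simplicial complex in which each vertex has a colour in $A$ and an input in $V$, and the vertices of each simplex have distinct colours. A *morphism* is a simplicial map preserving colours and inputs.

The worlds of a model are its facets. Agent $a$ is alive in a facet $X$ if $X$ has a vertex of colour $a$, and the atom $\mathsf{input}_a^x$ holds if that vertex has input $x$. With this labelling, Definition 1 gives exactly the morphisms of [10].

**The synchronous crash model.** In each round, every running agent sends its *view* to all agents, itself included. The initial view is the agent's input. The view after a round is the vector of messages received, with $\bot$ for those that are missing. An agent may *die* during a round. An arbitrary subset of its messages for that round is then delivered, and it takes no further part. Agents that never die are *survivors*.

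**Definition 2.** For $0\le t<n$ and $r\ge1$, the model $\mathcal P(t,r)$ has as vertices the pairs $(a,\text{view of }a\text{ after }r\text{ rounds})$. A set of vertices is a simplex if they all belong to survivors of one execution with at most $t$ deaths.

A *task* is a model $\mathcal T$ whose vertices are read as input–output pairs. It is *solvable in $r$ rounds with $t$ crashes* if there is a morphism $\mathcal P(t,r)\to\mathcal T$. We describe morphisms by deterministic protocols, since everything an agent computes is a function of its view. Forgetting the last round is a morphism $\mathcal P(t,r+1)\to\mathcal P(t,r)$.

**Example 3.** The vertices of $\mathcal P(s,1)$ are pairs $(a,y)$ with $y\in(V\cup\{\bot\})^A$. A family $(a,y^a)_{a\in S}$ is a simplex exactly when there are $x^*\in V^A$ and $D\subseteq A\setminus S$, with $|D|\le s$, such that each $y^a$ is obtained from $x^*$ by replacing some entries in $D$ with $\bot$. In a cover-up, $x^*$ must be correct on the survivors, and is otherwise arbitrary.

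**Two classical tools.** From now on $1\le t<n$ and $0\le s<n$. The first tool is *approximate agreement* [5, 7]. Each agent holds a number in $[0,1]$. In every round it replaces this number by the mean of those received if $t\le n/2$, and by the midpoint of the least and greatest received otherwise. Put $\gamma=\min(t/n,1/2)$.

**Lemma 4.** *The numbers stay within their initial range, and each round multiplies their spread by at most $\gamma$.*

*Proof.* Every agent hears all the survivors. Any two means therefore share at least $1-t/n$ of their weight. Any two midpoints are midpoints of subintervals of the old range that have a common point. ∎

Let $\lambda$ be the least positive integer with $\gamma^\lambda<1/n$. After $\lambda$ rounds the spread is less than $1/n$. We have $\lambda\le\log_2 n+1$, and $\lambda\le2$ if $n>t^2$.

The second tool is topological.

**Theorem 5 (Herlihy, Rajsbaum and Tuttle [12]).** *If $n>(r+1)k$, the complex of $r$-round executions with inputs in $V^A$ and at most $k$ deaths per round is $(k-1)$-connected.*

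The same holds when the inputs range over a product of non-empty sets $V_a\subseteq V$. Indeed, applying retractions $V\to V_a$ to the inputs inside the views retracts the large complex onto the small one.

## 3 Cover-ups between synchronous crash models

We first prove a lower bound for all targets. We then match it exactly for one-round targets, and up to an additive term for the others.

### 3.1 A topological obstruction

**Proposition 6.** *Let $k=\lfloor s/q\rfloor+1$ and $n\ge k(2t+1)$. If $r\le\lfloor t/k\rfloor$, there is no morphism $\mathcal P(t,r)\to\mathcal P(s,q)$.*

*Proof.* Suppose that $f$ is one. Choose disjoint blocks $B_1,\dots,B_k\subseteq A$ of size $2t+1$.

In an execution of the target, let the agents collect inputs from each block as follows. Initially $p\in B_b$ holds the set $\{(p,\text{input of }p)\}$. In each round, every agent takes as its $b$-th set the union of the $b$-th sets of the members of $B_b$ that it hears. For a vertex $v$ of $\mathcal P(s,q)$, put $\theta_b(v)=1$ if its final $b$-th set has at least $t+1$ pairs with value $1$, and $\theta_b(v)=-1$ otherwise. Let $\Theta:|\mathcal P(t,r)|\to\mathbb R^k$ be the affine extension of $\theta\circ f$.

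Let $X$ be the simplex of survivors of a real execution. Choose a *virtual* execution, that is, an execution of the target, whose simplex contains $f(X)$. At least $t+1$ members of each block survive in both executions, with the same inputs. This has two consequences.

1. Since $s<kq$, some block $B_b$ has fewer than $q$ virtual deaths, and hence has none in some round. From that round on, all agents hold the same $b$-th set. So $\theta_b$ is constant on $f(X)$, and $\Theta$ does not vanish on $|X|$.
2. If all real inputs in $B_b$ are $1$, then $\theta_b=1$ on $f(X)$. If they are all $0$, at most $t$ virtual inputs in $B_b$ are $1$, so $\theta_b=-1$ on $f(X)$.

For each face $F$ of the cube $[-1,1]^k$, let $\mathcal Q_F$ be the complex of $r$-round executions with at most $k$ deaths per round and with the following inputs. All of $B_b$ has input $1$ if $F\subseteq\{z_b=1\}$, and input $0$ if $F\subseteq\{z_b=-1\}$. All other inputs range over $\{0,1\}$. Since $rk\le t$, this is a subcomplex of $\mathcal P(t,r)$. It grows with $F$, and it is $(k-1)$-connected by Theorem 5.

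Extending over faces of increasing dimension, we obtain a continuous map $\psi:[-1,1]^k\to|\mathcal P(t,r)|$ with $\psi(F)\subseteq|\mathcal Q_F|$ for every $F$. By (2), the $b$-th coordinate of $\Theta\circ\psi$ equals $\pm1$ on the face $z_b=\pm1$. The Poincaré–Miranda theorem then gives a zero of $\Theta\circ\psi$, contradicting (1). ∎

### 3.2 Simulating one round

The survivors will vote on which inputs to *cancel*, that is, to replace by $0$. The aim is that keeping one vote undecided should cost the adversary one death per round.

**Example 7.** Take $t=3$, $r=2$ and $s=1$. Suppose that $b$ and $c$ die in the first round, each heard by half of the agents. One more agent may die. If both questions are put to a general majority vote, this last agent may be pivotal for both. If they are put to disjoint committees, it is pivotal for at most one.

There are not enough agents to reserve a disjoint committee for everybody. Committees must therefore be allocated to the dead, although the survivors disagree on who is dead. The next rule ensures that each doubt about the allocation disturbs only one vote.

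Assume $n\ge5t^4$. Put $W=t^3+t^2$ and $\tau=W+2t$. Fix disjoint committees $H_0,\dots,H_{t-1}\subseteq A$ of $\tau+t$ agents each, which is possible since $t(\tau+t)\le5t^4$.

**Definition 8.** A *table* is a family $M=(M_p)_{p\in A}$ of subsets of $A$, called its *rows*. For $i\in A$, define a count, a weight, a position and a committee number by
$$c_i=|\{p: i\in M_p\}|,\qquad w_i=\min(W,\max(0,c_i-t)),$$
$$\pi_i=\sum_{j<i}w_j,\qquad h_i=\lfloor \pi_i/t^3\rfloor\bmod t.$$
Let $g(M)$ be the set of those $i$ for which at least $\tau$ members $p$ of $H_{h_i}$ have $i\in M_p$.

**Lemma 9.** *Let $S,Z\subseteq A$ be disjoint, with $|S|\ge n-t$. Let $\mathcal M$ be a non-empty set of tables that coincide outside the rows in $Z$. Put*
$$I=\bigcap_{p\in S}M_p,\qquad U=\bigcup_{p\in S}M_p,\qquad D=U\setminus I,$$
*and suppose $|U|\le t$. Let $D'$ be the set of agents that belong to $g(M)$ for some but not all $M\in\mathcal M$. Then $I\subseteq g(M)\subseteq U$ for every $M\in\mathcal M$, and*
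$$2|D'|\le|D|+|Z|.$$

*Proof.* If $i\notin U$, then $c_i\le t$, so $w_i=0$ and $i\notin g(M)$. If $i\in I$, then $i$ gets at least $\tau$ votes in every committee, so $w_i=W$ and $i\in g(M)$. This proves the inclusions, and gives $D'\subseteq D$.

Each count varies by at most $|Z|\le t$ over $\mathcal M$. If $i\in D'$, then $c_i\ge\tau$ for some table, so $c_i\ge W+t$ and $w_i=W$ for all tables. Let $E$ be the set of agents whose weight is neither identically $0$ nor identically $W$ on $\mathcal M$. Then $E\subseteq D\setminus D'$. It therefore suffices to prove $|D'|\le|Z|+|E|$.

For $i\in U$ we have $\pi_i\le(t-1)W<t^4$, so $h_i=\lfloor\pi_i/t^3\rfloor$. Call $i\in D'$ *steady* if $h_i$ is constant on $\mathcal M$. The committee of a steady agent meets $Z$, since otherwise its vote would be constant. Two steady agents $i<i'$ have different committees, since $\pi_{i'}\ge\pi_i+W$. So there are at most $|Z|$ steady agents.

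If $i\in D'$ is not steady, then $\pi_i$ varies, so some element of $E$ is smaller than $i$. Let $e(i)$ be the largest such element. We claim that $e$ is injective.

Suppose that $e(i)=e(i')$ with $i<i'$. No element of $E$ lies in $[i,i')$. Hence $\pi_{i'}=\pi_i+uW$ on all tables, where $u$ counts the agents in $[i,i')$ whose weight is identically $W$. These include $i$ and belong to $U\setminus\{i'\}$, so $1\le u\le t-1$.

Let $\alpha<\beta$ be the extreme values of $\pi_i$. Then $\beta-\alpha\le|U|\,|Z|\le t^2$. Neither $i$ nor $i'$ is steady, so both $(\alpha,\beta]$ and $(\alpha+uW,\beta+uW]$ contain a multiple of $t^3$. Thus $uW$ is at distance less than $t^2$ from a multiple of $t^3$. But $uW\equiv ut^2\pmod{t^3}$ and $t^2\le ut^2\le t^3-t^2$, a contradiction. So at most $|E|$ agents of $D'$ are not steady. ∎

We now iterate this rule. The last round needs extra care, because an agent must recognise the entries it cannot trust.

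**Proposition 10.** *If $n\ge5t^4$, there is a morphism $\mathcal P(t,r)\to\mathcal P(\lfloor t/r\rfloor,1)$.*

*Proof.* For $r=1$ take the identity. Assume $r\ge2$, and let $x$ denote the real input vector.

*The protocol.* Let $C_a^1$ be the set of agents that $a$ does not hear in round 1. In round $j\ge2$, agent $a$ forms a table $M^{a,j}$. Its row $p$ is $C_p^{j-1}$ if $a$ hears $p$, and is empty otherwise. For $2\le j<r$, the agent sets $C_a^j=g(M^{a,j})$.

After round $r$, let $Z_a$ consist of the agents $p$ that $a$ does not hear in round $r$, although everyone that $a$ hears in round $r$ had heard $p$ in all earlier rounds. Let $\mathcal M_a$ be the set of all tables that coincide with $M^{a,r}$ outside $Z_a$. Agent $a$ outputs the vector
$$y^a_i=\begin{cases}0&\text{if } i\in g(M)\text{ for all }M\in\mathcal M_a,\\ x_i&\text{if } i\notin g(M)\text{ for all }M\in\mathcal M_a,\\ \bot&\text{otherwise.}\end{cases}$$
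We check below that $a$ knows $x_i$ in the second case.

*The intermediate rounds.* Fix an execution with set of survivors $S$. Let $F_j$ be the set of agents $p$ such that $j$ is the first round in which some survivor fails to hear $p$. These sets are disjoint and contain no survivor, so $\sum_j|F_j|\le t$. An agent in an earlier set $F_{j'}$ is silent in round $j$. The tables $M^{a,j}$, for $a\in S$, therefore coincide outside $F_j$.

For $j<r$, let $I_j$ and $U_j$ be the intersection and the union of the sets $C_a^j$ over $a\in S$, and put $D_j=U_j\setminus I_j$. We have $U_1=F_1$. By induction, Lemma 9 gives $I_{j-1}\subseteq I_j\subseteq U_j\subseteq U_{j-1}$ for $2\le j<r$, together with
$$D_j\subseteq D_{j-1},\qquad 2|D_j|\le|D_{j-1}|+|F_j|.\tag{$*$}$$

*The last round.* Let $M^*$ be the table whose row $p$ is $C_p^{r-1}$ if $p$ completes round $r-1$, and is empty otherwise. Let $\mathcal M$ be the set of all tables that coincide with $M^*$ outside $F_r$. Let $D_r$ be the set $D'$ of Lemma 9 for $\mathcal M$. Then $(*)$ also holds for $j=r$.

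Let $a\in S$. Since $a$ hears every survivor, $Z_a\subseteq F_r$. If $p\notin Z_a$, then either $a$ hears $p$ in round $r$, or $p$ died before that round. In both cases $M^{a,r}_p=M^*_p$. Hence $M^*\in\mathcal M_a\subseteq\mathcal M$.

If $i\notin g(M^*)$, then $i\notin I_1$. Some survivor then heard $i$ in round 1 and relayed $x_i$ to everybody in round 2. So the protocol is well defined.

Let $x^*$ be obtained from $x$ by setting the entries in $g(M^*)$ to $0$. Each $y^a$ agrees with $x^*$, except for $\bot$ entries in $D_r$. Both $g(M^*)$ and $D_r$ are contained in $F_1$, which contains no survivor. By Example 3, it remains to bound $|D_r|$. Write $d_j=|D_j|$. From $(*)$ and $d_1\le|F_1|$ we obtain
$$t\ \ge\ d_1+\sum_{j=2}^r(2d_j-d_{j-1})\ =\ \sum_{j=2}^r d_j+d_r\ \ge\ r\,d_r .$$
Hence $d_r\le\lfloor t/r\rfloor$. ∎

Together with the obstruction, this settles the one-round case.

**Theorem 11.** *Let $n\ge5t^4$. There is a morphism $\mathcal P(t,r)\to\mathcal P(s,1)$ if and only if $\lfloor t/r\rfloor\le s$, that is, if and only if $r\ge\lfloor t/(s+1)\rfloor+1$.*

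*Proof.* If $\lfloor t/r\rfloor\le s$, compose Proposition 10 with the inclusion into $\mathcal P(s,1)$. Otherwise $r(s+1)\le t$. Then $n\ge(s+1)(2t+1)$, and Proposition 6 applies with $k=s+1$. ∎

### 3.3 Simulating several rounds

Fix $k\ge1$. We now allow any $n>t$, and simulate rounds one after another, with $k-1$ virtual deaths each. The main constraint is that a survivor must never die in the virtual execution. We change one message at a time, as in the chain arguments of [3, 6], and we leave each doubtful message for its recipient to decide.

A *$j$-configuration* is the vector of views at the end of some $j$-round execution, with $\bot$ for the dead. The $0$-configurations are the input vectors. Each running agent will hold a configuration, called its *draft*.

**Definition 12.** In a real execution, the drafts are *$j$-coherent* if they belong to a product $\prod_{p\in A}\Sigma_p$, all of whose elements are $j$-configurations, such that:

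- (a) $|\Sigma_p|=1$ for all but at most $k-1$ agents $p$;
- (b) $\bot\in\Sigma_p$ for at most $(k-1)j$ agents $p$;
- (c) for each survivor $p$, the set $\Sigma_p$ consists of a single view, which carries the real input of $p$.

**Lemma 13.** *The agents can compute $0$-coherent drafts in $\lfloor t/k\rfloor+\lambda+2$ rounds.*

*Proof.* After one round, each agent forms a *candidate* in $V^A$ from the inputs received, with $0$ for the missing ones. Every candidate is correct on the survivors.

Order $V^A$ linearly. For $\lfloor t/k\rfloor+1$ rounds, each agent replaces its candidate by the least one received; this is the set agreement algorithm of [3]. One of these rounds has at most $k-1$ deaths, and at most $k$ candidates remain after it. Let $v_1<\dots<v_m$ be those left at the end, so that $m\le k$.

For every $u\in V^A$, an agent sets $z_u=1$ if its candidate is at most $u$, and $z_u=0$ otherwise. The agents run approximate agreement on all these numbers in parallel for $\lambda$ rounds. Each agent then splices the candidates: the $i$-th entry of its draft is the $i$-th entry of the least $u$ with $z_u\ge i/n$.

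At all times, an agent's function $u\mapsto z_u$ is $0$ below $v_1$, constant on each interval $[v_\ell,v_{\ell+1})$, and $1$ from $v_m$ on. The chosen $u$ is therefore one of the $v_\ell$. It is determined by the tests $z_{v_\ell}\ge i/n$ for $\ell<m$. For a fixed $\ell$ the spread is less than $1/n$, so the agents disagree on this test for at most one $i$.

Thus the drafts differ in at most $k-1$ entries, and they are correct on the survivors. Take $\Sigma_p$ to be the set of their $p$-th entries. ∎

**Lemma 14.** *From $j$-coherent drafts, the agents can compute $(j+1)$-coherent drafts in $\lambda+2$ rounds.*

*Proof.* For each $p$, fix a bijection $\rho_p:A\to\{1,\dots,n\}$ with $\rho_p(p)=n$. Every agent performs three steps.

1. It broadcasts its draft. For each $p$, it sets $z_p=1$ if all the drafts received have the same $p$-th entry and this entry is not $\bot$. Otherwise it sets $z_p=0$.
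2. It runs approximate agreement on every $z_p$ for $\lambda$ rounds, and then forms a *tentative view* for each $b\in A$. The $p$-th component of this view is the $p$-th entry of its draft if $z_p\ge\rho_p(b)/n$, and is $\bot$ otherwise. If the $b$-th component is $\bot$, the whole tentative view for $b$ is replaced by $\bot$.
3. It broadcasts its tentative view for itself. The $b$-th entry of its new draft is the message received from $b$ if there is one, and is its own tentative view for $b$ otherwise.

Let $\sigma$ be the old draft of a fixed survivor, and put $J=\{p:|\Sigma_p|>1\}$. If some agent sets $z_p=1$, then every agent completing step 1 has $p$-th entry $\sigma_p\ne\bot$. If no agent does, all tests on $z_p$ fail. So the $p$-th component of a tentative view is always $\sigma_p$ or $\bot$.

Let $\Sigma'_b$ be the set of tentative views for $b$ formed in step 2. For $p\notin J$, the agents all have $z_p=0$ if $\sigma_p=\bot$, and all have $z_p=1$ otherwise. For $p\in J$, they disagree on the test $z_p\ge\rho_p(b)/n$ for at most one $b$. This proves (a). Moreover, $\bot\in\Sigma'_p$ only if $p\in J$ or $\Sigma_p=\{\bot\}$, which proves (b).

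Next, take any $\sigma'\in\prod_b\Sigma'_b$. We obtain it by adding one round to an execution that ends in $\sigma$. Let $p$ be dead after this round if $\sigma'_p=\bot$, and deliver to each remaining agent $b$ the messages listed in $\sigma'_b$. An agent with $\sigma_p=\bot$ sends nothing and stays dead, because $z_p=0$ everywhere. If $\sigma'_p\ne\bot$, some agent had $z_p=1$ at the end of step 2. All agents then had $z_p>1-1/n$, so $p$ is heard by every remaining agent. The round is therefore legal, and $\sigma'$ is a $(j+1)$-configuration.

The new drafts belong to $\prod_b\Sigma'_b$. For a survivor $p$, we have $p\notin J$ and $\sigma_p\neq\bot$, so every element of $\Sigma'_p$ is a view extending $\sigma_p$. In step 3 all agents adopt the one sent by $p$. Shrinking $\Sigma'_p$ to this view gives (c), and preserves (a) and (b). ∎

**Theorem 15.** *Let $1\le t<n$, $0\le s<n$, $q\ge1$ and $k=\lfloor s/q\rfloor+1$. There is a morphism $\mathcal P(t,r)\to\mathcal P(s,q)$ whenever*
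$$r\ge\lfloor t/k\rfloor+(q+1)(\lambda+2).$$
*In particular, $\lfloor t/k\rfloor+4q+4$ rounds suffice if $n>t^2$. If $n\ge k(2t+1)$, there is no such morphism for $r\le\lfloor t/k\rfloor$.*

*Proof.* Apply Lemma 13 once and Lemma 14 $q$ times, and let each survivor output its own entry of its draft. By (b) and (c), these outputs carry the real inputs and belong to a single $q$-configuration with at most $(k-1)q\le s$ dead agents. The last statement is Proposition 6. ∎

## 4 Tasks and their logical obstructions

### 4.1 A gap theorem

The target of a cover-up can be followed by any task that it solves. This constrains the round complexity of all tasks at once.

**Definition 16.** A *problem* is a sequence $(\mathcal T_n)$ of tasks, where $\mathcal T_n$ has $n$ agents. The set of values may depend on $n$. For $t\ge1$, let $R_n(t)$ be the least $r$ for which there is a morphism $\mathcal P(t,r)\to\mathcal T_n$, or $\infty$ if there is none. The *round complexity* of the problem is $R(t)=\limsup_{n\to\infty}R_n(t)$. The problem is *solvable* if $R(1)$ is finite.

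No symmetry between agents is assumed, and no relation between the tasks $\mathcal T_n$.

**Theorem 17 (gap theorem).** *For every solvable problem, either $R(t)=o(t)$, or there are integers $k\ge1$ and $c$ such that*
$$\lfloor t/k\rfloor+1\ \le\ R(t)\ \le\ \lfloor t/k\rfloor+c\qquad\text{for all }t\ge1.$$
*Every $k\ge1$ occurs.*

*Proof.* Suppose that $R(s)$ is finite, and put $k_s=\lfloor s/R(s)\rfloor+1$. For all large $n$ there is a morphism $\mathcal P(s,R(s))\to\mathcal T_n$. Composing with Theorem 15 gives
$$R(t)\le\lfloor t/k_s\rfloor+4R(s)+4\qquad\text{for all }t.$$
Taking $s=1$ shows that $R$ is finite everywhere.

If the integers $k_s$ are unbounded, the displayed inequality gives $R(t)/t\to0$. Otherwise let $k$ be their maximum. The inequality gives the upper bound. For every $t$ we have $k_t\le k$, so $t<kR(t)$, which is the lower bound.

Finally, the problem $\mathcal T_n=\mathcal P(k-1,1)$, for $n\ge k$, has $R(t)=\lfloor t/k\rfloor+1$ by Theorem 11. ∎

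For instance, suppose that a problem is solvable in $s$ rounds with $s$ crashes, for a single $s\ge1$ and all large $n$. This is just one round faster than consensus. It already implies $R(t)\le t/2+O(1)$.

### 4.2 The inputs of the dead

In the classical formalism [11], a task prescribes the allowed outputs for each complete input vector, so the inputs of dead agents may constrain the survivors. The morphisms of [10] drop these constraints, and the gap theorem depends on this.

We use the following consequence of Fekete's lower bound [7]. Fix $r\le f$, and consider $r$-round protocols that tolerate $f$ crashes, have binary inputs and real outputs, and output the common input when all inputs are equal. For large $n$, each such protocol has an execution in which two outputs differ by $\Omega(n^{-r})$.

**Proposition 18.** *There is a sequence of classical tasks with $R(t)=2t/3+O(1)$.*

*Proof.* The input vector $x$ is binary. Each agent outputs a pair $(y,z)$, where $y$ is obtained from $x$ by replacing some entries with $\bot$, and $z$ lies between the least and the greatest entry of $x$. Any two outputs $(y,z)$ and $(y',z')$ must satisfy $|z-z'|\le n^{-2j}$, where $j$ is the smaller of the numbers of $\bot$ entries in $y$ and $y'$.

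For the upper bound, let $y$ be the first-round view, and compute $z$ by $r=\lceil2t/3\rceil+2$ rounds of approximate agreement. If $j\le t/3$, the spread is at most $(t/n)^r\le n^{-2j}$ for large $n$. If $j>t/3$, more than $t/3$ agents died in the first round. Some later round then has no death, and the spread becomes $0$.

For the lower bound, let $j=\lfloor t/3\rfloor$ agents die before sending anything. Every output must have $\bot$ in these $j$ entries. The other agents must therefore agree to within $n^{-2j}$, despite $t-j\ge2j$ further crashes. If their own inputs are equal they must output that value, since the dead may share it. By Fekete's bound, they need at least $2j$ rounds for large $n$. ∎

### 4.3 Knowledge gain

The *guarded positive formulas* of [10] are built with $\wedge$, $\vee$ and $K_a$ from formulas $\mathsf{alive}(B)\Rightarrow\psi$, where $\psi$ is a Boolean combination of atoms of agents in $B$. The formula $K_a\varphi$ holds at a facet $X$ if $\varphi$ holds at every facet sharing an $a$-coloured vertex with $X$.

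The knowledge gain theorem of [10] implies that a guarded positive formula valid in the target of a morphism is valid in its source. A formula violating this is a *logical obstruction*. For cover-ups with $q=1$ and $s\geq1$, Theorem 11 gives lower bounds that grow linearly with $t$. Logical obstructions stop after the first round.

**Theorem 19.** *Let $s\ge1$, $r\ge2$ and $n>2t^2+t$. Every guarded positive formula valid in $\mathcal P(s,1)$ is valid in $\mathcal P(t,r)$.*

*Proof.* By knowledge gain along $\mathcal P(t,r)\to\mathcal P(t,2)$, we may assume $r=2$. For a vertex $v$ of $\mathcal P(t,2)$, let $m_i(v)$ count the second-round messages in $v$ that report the input of $i$. This number varies by at most $t$ within a simplex. It is at least $n-t$ if $i$ is alive in some facet containing $v$.

Let $w=(a,y)$ be a vertex of $\mathcal P(s,1)$ of the same colour as $v$, and let $\varepsilon$ be the number of $\bot$ entries of $y$. Call $i$ *wrong* for $(v,w)$ if $y_i=\bot$, or if $m_i(v)>0$ and the input reported in $v$ differs from $y_i$. Say that $v$ *matches* $w$ if $\varepsilon\le1$ and the wrong agents can be listed as $i_1,i_2,\dots$, with the $\bot$ entry first if there is one, so that
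$$m_{i_u}(v)\le\bigl(2(t-u)+1+\varepsilon\bigr)\,t\qquad\text{for every }u.$$
These bounds are at most $2t^2<n-t$. So wrong agents are dead in every facet containing $v$. In particular $a$ is not wrong, and $v$ and $w$ have the same input.

Write $X\sqsubseteq Y$ if every vertex of the facet $X$ matches a vertex of the facet $Y$. We claim that if $v$ matches $w$, then every facet $X\ni v$ satisfies $X\sqsubseteq Y$ for some facet $Y\ni w$.

Fix an execution producing $X$, with input vector $x$. Define $y'$ as follows.

- If no agent is wrong, put $y'=y$.
- If some agent is wrong and $\varepsilon=0$, replace the entry $i_1$ of $y$ by $\bot$.
- If $\varepsilon=1$, replace the entry $i_1$ of $y$ by $x_{i_1}$.

By Example 3, the vertex $w$ and the vertices $(b,y')$, for the other agents $b$ alive in $X$, form a simplex. Let $Y$ be a facet containing it.

Let $v'$ be the vertex of $X$ of colour $b\neq a$. List first the agents that are still wrong for $(v',(b,y'))$, in their old order, and then those that have become wrong. The counts of the former grow by at most $t$. Their bounds grow by at least $t$, because either $\varepsilon$ increases, or $\varepsilon$ decreases and $i_1$ leaves the list.

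An agent $i$ that has become wrong satisfies $m_i(v)=0$. It is therefore dead in $X$, and $m_i(v')\le t$. The whole list consists of dead agents, so it has length at most $t$, and every bound on it is at least $t$. Thus $v'$ matches $(b,y')$, which proves the claim.

By induction on a guarded positive formula $\varphi$, if $X\sqsubseteq Y$ and $\varphi$ holds at $Y$, then it holds at $X$. The base case holds because the agents alive in $X$ are alive in $Y$ with the same inputs. The cases of $\wedge$ and $\vee$ are immediate, and the claim gives the case of $K_a$. Finally, every facet $X$ satisfies $X\sqsubseteq Y$, where $Y$ is the failure-free facet with the input vector of an execution producing $X$. ∎

## 5 Conclusion

The morphisms of impure simplicial models let survivors revive the dead. With many agents, doing so in the synchronous crash model costs one round for every $\lfloor s/q\rfloor+1$ crashes, up to an additive term depending only on $q$. Because this rate is an integer, the linear round complexities of problems specified by such models have the slopes of set agreement and no others.

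Several questions remain open. For $q\ge2$ we have not determined the additive term. We do not know how far the hypothesis $n\ge5t^4$ of Theorem 11 can be weakened, nor whether cover-ups become substantially cheaper when $t$ is close to $n$. It would also be interesting to describe the sublinear round complexities that occur in Theorem 17.
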